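# Optimal Sample Complexity of Recovering an LLM's Hidden Dimension from Sampled Log-Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

Some LLM APIs reveal only a sampled token and its log-probability. Ellis et al. (2026) showed that the hidden dimension $d$ still leaks through such an API, and that $O(dV\ln d)$ calls suffice when the output distributions are flat over a vocabulary of size $V$. We improve this bound and prove matching lower bounds.

For almost every model, $(1+o(1))dV$ calls determine $d$ exactly, provided each prompt has collision probability $o(1/d)$. Flatness is not needed. When $\ln V\ll d\ll V$, no adaptive attack improves the leading constant. This estimator is not known to be efficient.

For flat models with condition number $\kappa$, we give a polynomial-time attack that makes $O(\kappa^2d^{3/2}\sqrt V)$ calls, in the range where this is below $dV$ and both $d$ and $V/d$ exceed fixed powers of $\ln V$. Together the two attacks settle the number of samples needed per prompt. For a wide range of prompt counts $D$ it is
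$$\Theta\big(\min\{dV/D,\ \kappa^2d\sqrt{V/D}\}\big),$$
where the previous bound was $O(V\ln D)$.

## 1 Introduction

How many API calls does it take to learn the hidden dimension of a language model, if each call reveals the log-probability of one random token? The answer tells a provider how much protection it gains by withdrawing logit bias and top-$k$ outputs. It also tells an auditor what it costs to check a claim about a deployed model.

Carlini et al. (2024) and Finlayson et al. (2024) read off the hidden dimension as the rank of a matrix of logits, which they fill in using logit bias. Ellis et al. (2026) dispense with logit bias. Their NightVision attack samples each of $D\ge d$ prompts until about $d$ tokens have appeared under all of them. Their main theorem shows that $O(V\ln D)$ samples per prompt produce such a *common set*, and they ask whether cheaper attacks exist. We show that cheaper attacks do exist, and that they must give up the common set.

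**Contributions.**

*(1) Algorithmic:* We analyze two attacks. The *minimum-rank attack* recovers $d$ from $(1+o(1))dV$ calls and needs no tokens that are likely under every prompt (Theorem 1). The *collision attack* uses tokens shared by pairs of prompts. It runs in polynomial time, and on well-conditioned models its cost grows only as $\sqrt V$ (Theorem 2).

*(2) Lower bounds:* Without a bound on the condition number, every adaptive attack needs $(1-o(1))dV$ calls (Theorem 3). Given such a bound, the better of our two attacks uses the optimal number of samples per prompt, up to a constant factor (Theorem 4 and Corollary 2). Both lower bounds hold even when log-probabilities are exact.

*(3) Quantitative:* At the dimensions of Llama-3.1-8B with uniform sampling, our sufficient budget is 5.5 times smaller than the best given by the earlier theorem. It is within a factor 1.4 of our lower bound.

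## 2 Technical Preliminaries

**The Output Layer.** Fix $D$ prompts, a vocabulary of $V\ge3$ tokens, and a temperature. A *model* of hidden dimension $d$ is a pair $H\in\mathbb R^{D\times d}$, $W\in\mathbb R^{V\times d}$. The rows $h_q$ are the final hidden states divided by the temperature, and the rows $w_i$ are the output embeddings. Prompt $q$ produces token $i$ with probability $p_q^{(i)}$, where
$$Y_{qi}\triangleq\ln p_q^{(i)}=\langle h_q,w_i\rangle-\ell_q,\qquad \ell_q=\ln\sum_je^{\langle h_q,w_j\rangle}.$$
Put
$$A_{qi}=Y_{qi}+\ln V,\qquad \Pi=I-\mathbf 1\mathbf 1^\top/V,\qquad M=A\Pi=HW^\top\Pi.$$
Thus $A$ measures the deviation from uniform, and its row-centered version $M$ has rank at most $d$. We write $\Lambda=\ln V$, and $\sigma_k(\cdot)$ for the $k$th largest singular value. The letters $c,C$ denote positive absolute constants.

**Threat Model.** We use the access model of Ellis et al. A call names a prompt $q$, and returns an independent token $i\sim p_q$ together with $Y_{qi}$. An attack may be randomized and adaptive. We write $\Omega\subseteq[D]\times[V]$ for the set of observed entries, $N$ for the number of calls allowed per prompt, and $B$ for the total number of calls. A distribution is *$t$-flat* over a set of tokens if it gives each of them probability at least $t$. Uniform sampling is the limiting case $t=1/V$.

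**Generic and Regular Models.** Recovering $d$ requires some nondegeneracy, since a model can have coordinates that never affect its output. We use two notions.

- A model is *generic* if $(H,W)$ lies outside the Lebesgue-null set of Lemma 1. This places no restriction on coherence or conditioning.
- A model is *$(t,\alpha,\sigma)$-regular* if $\sigma_d(M)\ge\sigma$ and, for all $q,i$,
$$p_q^{(i)}\ge t,\qquad \frac1V\sum_jA_{qj}^4\le\alpha^4,\qquad |A_{qi}|\le\alpha\sqrt\Lambda.$$

For a regular model we define the *condition number* $\kappa$ by
$$\kappa^2=\frac{\alpha^2DV}{d\,\sigma^2}.\tag{1}$$
Since $\|M\|_F^2\le\alpha^2DV$, we have $\kappa\ge1$.

## 3 Related Work

The closest work is that of Ellis et al. (2026), whose Theorem 1 and its $t$-flat corollary we improve. The tools we use come from two branches of matrix completion.

*Determining the rank of a generic matrix.* Pimentel-Alarcón and Nowak (2016) and Ashraphijuo et al. (2017) give conditions under which a low-rank completion certifies the true rank. The minimum-rank estimator appears in the latter work. Its guarantee for random sampling needs $D\ge6d$, $V\ge d(D-d)$, and more than $2d$ uniformly placed entries in every column. This forces $V\ge5d^2$, far beyond real vocabularies.

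Our condition only counts observed entries. Its proof combines dimension counting (Király et al., 2015; Bernstein et al., 2018) with the classical argument that secant varieties grow strictly. Recent work completes incoherent $n\times n$ matrices of rank $r$ efficiently from $O(nr\log n)$ entries (Hariri, 2026; Yan et al., 2026). Completing our matrix would take order $dV$ entries however well conditioned it is.

*Spectral methods for long matrices.* It is known that one side of a $D\times V$ matrix can be estimated from about $\sqrt{DV}$ entries when the rank is small (Montanari and Sun, 2018; see also Cao et al., 2023). Cai et al. (2021) allow growing rank, which they take as an input. With incoherence $\mu_0$ and $\kappa_0=\sigma_1/\sigma_d$, they require $D\gtrsim\kappa_0^4d$ and at least order $\mu_0\kappa_0^4d\sqrt{DV}\ln^2V$ entries. Their lower bound for noiseless data is $\sqrt{DV}$. Stephan and Zhu (2024) remove the logarithms for rank $D^{o(1)}$. Saade et al. (2015) obtain a scale $d\sqrt{DV}$ for spectral rank detection by methods of statistical physics.

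The collision attack belongs to this family. What is new is a log-free bound for ranks proportional to $D$, and a lower bound that matches it in both $d$ and $\kappa$.

**Table 1.** Total calls under near-uniform sampling. The two matrix completion rows ignore the unknown offsets $\ell_q$.

| Work | Main assumption | Total calls | Polynomial time |
|---|---|---|---|
| Ellis et al. | common block has rank $d$ | $O(dV\ln d)$ | yes |
| Ashraphijuo et al. | generic, $V\ge5d^2$ | more than $2dV$ | not known |
| Cai et al. | $\mu_0,\kappa_0=O(1)$ | $O(d^{3/2}\sqrt V\ln^2V)$ | yes |
| **Theorem 1** | generic | $(1+o(1))dV$ | not known |
| **Theorem 2** | regular | $O(\kappa^2d^{3/2}\sqrt V)$ | yes |

## 4 Recovery Without a Common Set: Algorithms and Analysis

**The attack of Ellis et al.** Their attack collects $N$ samples per prompt, prunes the data to a fully observed block, and examines the spectrum of that block. Under uniform sampling, their theorem guarantees $d$ common tokens with probability $1-\delta$ once
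$$N\ge\frac{\ln[1-(d_\delta/V)^{1/D}]}{\ln(1-1/V)},\qquad d_\delta=d+\sqrt{2d\ln(1/\delta)}+2\ln(1/\delta).\tag{2}$$
Better pruning cannot remove the logarithm from this bound.

**Proposition 1.** *Under uniform sampling, if $N\le(V-1)\ln\frac{d}{\ln(e^3DV/d^2)}$, then $\Omega$ contains a full $d\times d$ block with probability at most $e^{-d}$.*

(Proof in Appendix A.2.)

### 4.1 The Minimum-Rank Attack

**(1) Output Collection.** Draw $N$ samples from each prompt and keep all of them.

**(2) Fitting.** A *fit of dimension $r$* consists of vectors $h'_q,w'_i\in\mathbb R^r$ and numbers $\ell'_q$ such that $Y_{qi}=\langle h'_q,w'_i\rangle-\ell'_q$ for all $(q,i)\in\Omega$.

**(3) Estimation.** Return the least $\hat d$ for which a fit exists.

Always $\hat d\le d$. If the data contain a full block whose centered rank is $d$, then $\hat d=d$. So this attack succeeds whenever an exact rank computation on the common set does. Fitting means solving a system of quadratic equations, for which we know no polynomial-time method.

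#### 4.1.1 Theoretical Analysis: Sample Complexity of the Minimum-Rank Attack

**Theorem 1 (Arbitrary output distributions).** *Consider a generic model with $D\ge d$, and any set $\mathcal V'$ of $V'>d$ tokens, which the attacker need not know. Let*
$$\mu=\sum_{i\in\mathcal V'}\sum_{q=1}^D\Big(1-(1-p_q^{(i)})^N\Big).$$
*If*
$$\mu-\sqrt{2\mu\ln(1/\delta)}\ \ge\ dD+(d-1)(V'-d),\tag{3}$$
*then $\hat d=d$ with probability at least $1-\delta$.*

**Corollary 1.** *For a generic model with $D\ge d$, either of the following conditions gives $\hat d=d$ with probability at least $1-\delta$.*

*(a) Every $p_q$ is $t$-flat over the same $V'>d$ tokens, the denominator below is positive, and*
$$N\ge\frac1t\ln\frac{DV'}{(D-d+1)(V'-d)-\sqrt{2DV'\ln(1/\delta)}}.$$

*(b) Every prompt has collision probability $\sum_i(p_q^{(i)})^2\le\gamma/d$, we take $N=\lceil d/\sqrt\gamma\rceil$, and $B=DN$ satisfies*
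$$\big(1-\tfrac32\sqrt\gamma\big)B-\sqrt{2B\ln(1/\delta)}\ge dV.$$

(Proofs in Appendix A.2.)

The expected size of the common set contains a product over prompts, where $\mu$ contains a sum. For fixed $\delta$ and $2d\le D\le V'$, part (a) gives $N=O(d/(tD))$ as $d$ grows. Adding prompts therefore lowers the cost of each prompt, whereas it raises (2). Part (b) gives $B=(1+o(1))dV$ when $\gamma\to0$, even if different prompts favor unrelated tokens.

### 4.2 The Collision Attack

This attack is given $t,\alpha,\sigma$, but not $d$. For a large absolute constant $C_\star$, set
$$\pi=C_\star\left(\frac{\alpha^2\sqrt{DV}}{\sigma^2}+\frac{D\Lambda^3}{V}+\frac{\Lambda^2}{\sqrt V}\right),\qquad N=\frac{8\pi}t.\tag{4}$$

**(1) Output Collection.** For each prompt draw two independent batches, each of Poisson size with mean $t^{-1}\ln\frac1{1-\pi}$. Abort if this would exceed $N$ calls. Keep each returned token $i$ with probability $t/p_q^{(i)}$, which can be computed from its log-probability.

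**(2) Matrix Construction.** For batch $j\in\{1,2\}$, let $\hat A_j$ equal $A_{qi}/\pi$ at the kept entries and zero elsewhere. Form
$$S=\tfrac12\big(\hat A_1\Pi\hat A_2^\top+\hat A_2\Pi\hat A_1^\top\big).$$

**(3) Spectral Estimation.** Return the number of eigenvalues of $S$ above $\sigma^2/2$.

#### 4.2.1 Theoretical Analysis: Sample Complexity of the Collision Attack

**Theorem 2 (Polynomial-time recovery).** *If the model is $(t,\alpha,\sigma)$-regular and $\pi\le1/2$, then the collision attack returns $d$ with probability at least $0.9$. It uses at most*
$$N=\frac{8C_\star}{tV}\Big(\kappa^2d\sqrt{V/D}+D\Lambda^3+\sqrt V\Lambda^2\Big)$$
*calls per prompt. The same holds if the logits have only approximately low rank, in the sense that $\sigma_{d+1}(M)\le\sigma/4$.*

(Proof in Appendix A.3.)

A majority vote over $O(\ln(1/\delta))$ runs reduces the error to $\delta$. Suppose $t=\Theta(1/V)$, $D=2d$, $\kappa=O(1)$ and $\Lambda^4\le d\le V/\Lambda^6$. Then each prompt is sampled $O(\sqrt{dV})$ times, so it reveals a vanishing fraction of the vocabulary.

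### 4.3 Lower Bounds

The first bound allows any number of prompts and any adaptive division of the budget among them.

**Theorem 3 (Total budget).** *Let $\delta,\varepsilon\in(0,1)$, let $D$ be arbitrary, and suppose*
$$1\le B\le(V-1)\big(d-\sqrt{2d\ln(V/\delta)}\big).$$
*There are two absolutely continuous priors, on models of dimension $d$ and $d+1$ respectively, with the following properties. Every output distribution is $\frac{1-\varepsilon}{V-1}$-flat over the first $V-1$ tokens. If a fair coin selects the prior, then every attack making $B$ calls finds the dimension with probability at most $\frac12+\delta+\varepsilon$.*

(Proof in Appendix A.4.)

These models are almost surely generic, and their collision probabilities are $O(1/V)$ when $\varepsilon\le1/V$. So for $\ln V\ll d\ll V$, Corollary 1(b) is optimal, including its leading constant. The extra dimension in Theorem 3 is very weak. The next theorem prescribes its strength.

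**Theorem 4 (Samples per prompt).** *There are absolute constants $c,C>0$ with the following property. Suppose $d\ge C\Lambda$, $\ 2d\le D\le\min\{d^2,V\}$, $\ \kappa\ge C$, and*
$$N\le c\min\big\{dV/D,\ \kappa^2d\sqrt{V/D}\big\}.$$
*Let $\alpha>0$ be sufficiently small, and define $\sigma$ by (1). Then every attack making at most $N$ calls per prompt errs with probability greater than $1/3$ on some generic $(\frac1{2V},\alpha,\sigma)$-regular model of dimension $d$ or $d+1$.*

(Proof in Appendix A.5.)

Small $\alpha$ is the near-uniform regime of (2). The idea of the proof is that, while every token has been seen at most $d/2$ times, the other hidden coordinates act as white noise and mask the extra one.

## 5 Results

### 5.1 Overall Sample Complexity

Fix $D,V,d,\kappa$. Let $N^\star$ be the least $N$ with the following property. For every $(\alpha,\sigma)$ satisfying (1), some attack with $N$ calls per prompt succeeds with probability at least $2/3$ on all generic $(\frac1{2V},\alpha,\sigma)$-regular models of dimension at most $d+1$.

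**Corollary 2.** *If $V,\kappa\ge C$ and $2d\le D\le\min\{d^2/\Lambda^4,\ (d^2V)^{1/3}/\Lambda^2\}$, then*
$$N^\star=\Theta\Big(\min\Big\{\frac{dV}D,\ \kappa^2d\sqrt{\frac VD}\Big\}\Big).$$
*In particular, for $D=2d$ the total budget is $\Theta(\min\{dV,\ \kappa^2d^{3/2}\sqrt V\})$.*

(Proof in Appendix A.5.)

### 5.2 Numerical Comparison

Table 2 evaluates the explicit bounds at the dimensions of Llama-3.1-8B. The experiments of Ellis et al. use $D=20{,}000$, while $D=d$ minimizes their total bound.

**Table 2.** Values of the bounds for $d=4096$, $V=128{,}256$, $\delta=0.05$ and uniform sampling.

| Bound | $D$ | $N$ | Total calls |
|---|---|---|---|
| Common set, (2) | 20,000 | $1.11\times10^6$ | $2.23\times10^{10}$ |
| Common set, (2) | 4,096 | $9.10\times10^5$ | $3.73\times10^9$ |
| Corollary 1(a) | 20,000 | $3.36\times10^4$ | $6.71\times10^8$ |
| Lower bound, Theorem 3 | any | any | $4.8\times10^8$ |

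Theorem 2 is absent because its logarithmic terms make $\pi>1/2$ at this size.

## 6 Conclusion, Limitations, and Future Work

Sampled log-probabilities reveal the hidden dimension before any large common set appears. The worst-case cost over generic models is $(1+o(1))dV$ calls, and good conditioning lowers it to order $d^{3/2}\sqrt V$.

Several limitations remain. The minimum-rank attack needs exact values and may take exponential time. The collision attack is efficient, but its guarantee is asymptotic, and we have not run it on deployed models. The lower bounds fix the temperature and treat hidden states as arbitrary vectors, so they do not cover attacks that exploit earlier layers or timing. Finally, Theorem 4 bounds the calls per prompt. We have not ruled out that an uneven, adaptive allocation achieves a total below $\kappa^2d^{3/2}\sqrt V$ on well-conditioned models.

## Appendix A: Proofs

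### A.1 Standard Tools

**(T1)** If every prompt is sampled $N$ times, the indicators $\mathbf 1\{(q,i)\in\Omega\}$ are negatively associated (Dubhashi and Ranjan, 1996). Hence the probability that several of them all equal one is at most the product of their means. Also, a sum $X$ of them with mean $\mu$ satisfies $\mathbb P(X\le\mu-x)\le e^{-x^2/(2\mu)}$.

Binomial and Poisson variables obey the same lower tail bound. If their mean is at most $\lambda\le x$, they also obey $\mathbb P(X\ge x)\le e^{-(x-\lambda)^2/(2x)}$.

**(T2)** Independent positive semidefinite $n\times n$ matrices $T_i$ satisfy
$$\mathbb E\Big\|\sum_iT_i\Big\|\le2\Big\|\sum_i\mathbb ET_i\Big\|+C\ln(3n)\,\mathbb E\max_i\|T_i\|$$
(Chen et al., 2012, Theorem A.1).

**(T3)** There are absolute constants $c_0,C_0>0$ with the following property. If an $m\times n$ matrix with $n\le3m/4$ has independent uniform signs, or independent standard Gaussians, as entries, then all its singular values lie in $[c_0\sqrt m,C_0\sqrt m]$ with probability at least $1-3e^{-c_0m}$ (Rudelson and Vershynin, 2009).

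### A.2 Common Sets and the Minimum-Rank Attack

**Proof of Proposition 1.** Each entry is missed with probability
$$x=(1-1/V)^N\ge e^{-N/(V-1)}\ge\ln(e^3DV/d^2)/d.$$
By (T1), the expected number of full blocks is at most
$$\binom Dd\binom Vd(1-x)^{d^2}\le(e^2DV/d^2)^d\,e^{-xd^2}\le e^{-d}.\qquad∎$$

**Lemma 1 (Rank certificate).** *For all $(H,W)$ outside a null set, the following holds simultaneously for every $r<d$ and every block of $D'>r$ prompts and $V'>r+1$ tokens. If $\Omega$ omits fewer than $(D'-r)(V'-r-1)$ entries of the block, then $Y_\Omega$ has no fit of dimension $r$.*

*Proof.* There are finitely many choices of $r$, block and $\Omega$, so fix one and discard the entries outside the block. Let $\mathcal X_r\subseteq\mathbb R^\Omega$ be the set of arrays that have a fit of dimension $r$.

A full $D'\times V'$ matrix has such a fit exactly when subtracting its last column from the others leaves a $D'\times(V'-1)$ matrix of rank at most $r$. These matrices form an algebraic set of codimension $(D'-r)(V'-1-r)$, and so of dimension less than $|\Omega|$. The set $\mathcal X_r$ is its projection, so some nonzero polynomial vanishes on $\mathcal X_r$. Let $f$ be one of least degree.

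We claim that $f$ does not vanish identically on $\mathcal X_d$. Changing one entry of $x\in\mathcal X_r$ gives a point of $\mathcal X_{r+1}\subseteq\mathcal X_d$. If $f$ vanished on $\mathcal X_d$, all its partial derivatives would therefore vanish on $\mathcal X_r$. By minimality they would be zero polynomials. Then $f$ would be a nonzero constant, which is impossible.

So there is a fixed $\ell^0\in\mathbb R^D$ for which
$$g(H,W)=f\big((HW^\top-\ell^0\mathbf 1^\top)_\Omega\big)$$
is a nonzero polynomial. The set $\mathcal X_r$ is invariant under adding a constant to any row. Hence $Y_\Omega\in\mathcal X_r$ implies $g(H,W)=0$, which holds only on a null set. ∎

The conclusion is unaffected by rescaling each $h_q$, so it also holds for almost every model with normalized hidden states. Taking $r=\hat d$ gives a stopping rule that needs no knowledge of $d$: once some block meets the count for $r=\hat d$, the estimate is correct.

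**Proof of Theorem 1.** The right side of (3) equals $DV'-(D-d+1)(V'-d)$. The number of observed entries in $[D]\times\mathcal V'$ has mean $\mu$. By (T1), it strictly exceeds the left side of (3) with probability at least $1-\delta$.

In that case fewer than $(D-d+1)(V'-d)$ entries of the block are missing. Lemma 1 then excludes a fit of dimension $d-1$, and hence of any smaller dimension. The lemma covers all patterns at once, so it does not matter that the law of $\Omega$ depends on the model. ∎

**Proof of Corollary 1.** In case (a) we have $DV'(1-e^{-Nt})\le\mu\le DV'$, and (3) follows.

In case (b) the hypothesis forces $\gamma<1$, so $V>d$. Take $\mathcal V'=[V]$. The number of distinct tokens seen under a prompt is at least $N$ minus the number of equal pairs of samples. Hence
$$B\ge\mu\ge B\Big(1-\frac{(N-1)\gamma}{2d}\Big)\ge B\big(1-\tfrac12\sqrt\gamma\big).$$
The right side of (3) is at most $dD+dV\le\sqrt\gamma B+dV$, so (3) holds. ∎

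### A.3 The Collision Attack

**Lemma 2 (Sampling error times an independent matrix).** *Let $D\le V$ and $|A_{qi}|\le K$. Let $\Delta_{qi}=(\chi_{qi}/\pi-1)A_{qi}$, where the $\chi_{qi}$ are independent Bernoulli$(\pi)$ variables. Let $F\in\mathbb R^{V\times D}$ be independent of $\Delta$, with independent rows $f_i$. Then*
$$\mathbb E\|\Delta F\|^2\le CD\left(\frac1\pi\max_q\Big\|\sum_iA_{qi}^2\,\mathbb Ef_if_i^\top\Big\|+\frac{K^2\Lambda}{\pi^2}\,\mathbb E\max_i\|f_i\|^2\right).$$

*Proof.* By symmetrization, at the cost of a factor 4 we may replace $\Delta$ by the matrix $\tilde\Delta$ obtained by multiplying its entries by independent signs. Put $\Sigma_q=\sum_i\Delta_{qi}^2f_if_i^\top$.

Condition on $\Delta$ and $F$. For unit vectors $x,y$, the variable $x^\top\tilde\Delta Fy$ is subgaussian with variance proxy
$$\sum_qx_q^2\,y^\top\Sigma_qy\le\max_q\|\Sigma_q\|.$$
Taking the maximum over two $\frac14$-nets, each of size at most $9^D$, gives $\mathbb E\|\Delta F\|^2\le CD\,\mathbb E\max_q\|\Sigma_q\|$.

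The quantity $\max_q\|\Sigma_q\|$ is the norm of the sum of the independent block-diagonal matrices $T_i=\bigoplus_q\Delta_{qi}^2f_if_i^\top$. Apply (T2), using $\mathbb E\Delta_{qi}^2\le A_{qi}^2/\pi$ and $\|T_i\|\le K^2\|f_i\|^2/\pi^2$. ∎

**Proof of Theorem 2.** Put $K=\alpha\sqrt\Lambda$ and $\rho=\alpha^2\sqrt{DV}/(\pi\sigma^2)$. By (4),
$$\rho\le1/C_\star,\qquad V\ge\pi V\ge C_\star D\Lambda^3,\qquad \pi^2V\ge\Lambda^4.\tag{5}$$

*Step 1: The kept entries are independent.* The number of calls to a prompt is Poisson with mean at most $4\pi/t$. By (T1), the attack aborts with probability at most $De^{-\pi/t}\le De^{-\pi V}\le0.01$. We analyze it without aborting.

By Poisson thinning, the numbers of kept copies of the entries in a batch are independent Poisson variables with mean $\ln\frac1{1-\pi}$. Each entry is thus kept independently with probability $\pi$. So $\hat A_j=A+\Delta_j$, where $\Delta_1,\Delta_2$ are independent copies of the matrix in Lemma 2.

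*Step 2: The quadratic error.* Apply Lemma 2 with $F=\Delta_2^\top$. Here $\mathbb Ef_if_i^\top$ is diagonal, with entries at most $A_{q'i}^2/\pi$. By Cauchy–Schwarz, $\sum_iA_{qi}^2A_{q'i}^2\le V\alpha^4$. So the first term in the parentheses is at most $V\alpha^4/\pi^2$.

If column $i$ has $k_i$ kept entries, then $\|f_i\|^2\le K^2(k_i/\pi^2+D)$. Since $\mathbb Ee^{k_i}\le e^{2\pi D}$, we have $\mathbb E\max_ik_i\le2\pi D+\Lambda$. So the second term is at most $C\alpha^4\Lambda^3(\pi D+\Lambda)/\pi^4$, which is at most $CV\alpha^4/\pi^2$ by (5). Therefore $\mathbb E\|\Delta_1\Delta_2^\top\|\le C\rho\sigma^2$.

Centering adds at most $\|\Delta_1\mathbf 1\|\|\Delta_2\mathbf 1\|/V$, whose mean is at most $D\alpha^2/\pi\le\rho\sigma^2$. Hence
$$\mathbb E\|\Delta_1\Pi\Delta_2^\top\|\le C\rho\sigma^2.$$

*Step 3: The linear error.* Now take the deterministic matrix $F=M^\top(MM^\top+\sigma^2I)^{-1/2}$. It has $\|F\|\le1$. Since $|M_{qi}|\le2K$, its rows satisfy $\|f_i\|^2\le4DK^2/\sigma^2$. Put
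$$z=\frac{DK^2}{\pi\sigma^2}=\rho\Lambda\sqrt{D/V}\le\rho/\sqrt\Lambda.$$
Lemma 2 gives $\mathbb E\|\Delta_jF\|^2\le C\sigma^2(z+\Lambda z^2)\le C\rho\sigma^2$.

*Step 4: Counting eigenvalues.* Take $C_\star$ large. By Markov's inequality, with probability at least $0.95$,
$$\|(\Delta_1+\Delta_2)F\|\le\sigma/8,\qquad\|\Delta_1\Pi\Delta_2^\top\|\le\sigma^2/8.$$
For a unit vector $x$ with $\lambda=\|M^\top x\|$, we have
$$x^\top Sx=\lambda^2+x^\top(\Delta_1+\Delta_2)M^\top x+x^\top\Delta_1\Pi\Delta_2^\top x.$$
Since $M^\top x=F(MM^\top+\sigma^2I)^{1/2}x$, it follows that
$$|x^\top Sx-\lambda^2|\le\tfrac\sigma8\sqrt{\lambda^2+\sigma^2}+\tfrac{\sigma^2}8.$$
On the span of the top $d$ left singular vectors of $M$ we have $\lambda\ge\sigma$, so $x^\top Sx>\sigma^2/2$. On its orthogonal complement $\lambda\le\sigma/4$, so $x^\top Sx<\sigma^2/2$. By the Courant–Fischer theorem, exactly $d$ eigenvalues exceed $\sigma^2/2$. ∎

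### A.4 The Lower Bound on the Total Budget

Through $\ell_q$, an exact log-probability depends on every output embedding, including those of unseen tokens. The next lemma lets us control this dependence. It is an elementary case of results of Aleksandrova et al. (1999).

**Lemma 3 (Continuity in total variation).** *Let $\nu$ be an absolutely continuous probability measure on $\mathbb R^n$. Let $C^1$ maps $\Psi_\eta:\mathbb R^n\to\mathbb R^k$ converge to $\Psi_0$ as $\eta\to0$, together with their derivatives, uniformly on compact sets. If the derivative of $\Psi_0$ is onto almost everywhere, then the law of $\Psi_\eta$ under $\nu$ converges to that of $\Psi_0$ in total variation.*

*Proof.* The derivative is onto on an open set of full measure. Near a point of this set, append $n-k$ coordinate functions to $\Psi_\eta$, obtaining maps $\Phi_\eta$ with $\Phi_0'$ invertible at that point. On a small ball $U$ and for small $\eta$, the derivative $\Phi_\eta'$ stays close to one invertible matrix, so $\Phi_\eta$ is a diffeomorphism on $U$.

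By $L^1$ approximation and a partition of unity, we may assume that $\nu$ has a continuous density $\varphi$ supported in one such ball. The density of $\Phi_\eta$ is then $(\varphi/|\det\Phi_\eta'|)\circ\Phi_\eta^{-1}$. By the inverse function theorem, it converges to the density of $\Phi_0$ at every point of $\Phi_0(U)$. Scheffé's lemma gives convergence in total variation. Finally, discard the appended coordinates. ∎

**Proof of Theorem 3.**

*Step 1: The priors.* Let $\varepsilon'=\varepsilon/(2B)$. Consider the model with $h_q=e_1$ for all $q$, $w_i=0$ for $i<V$, and $w_V=-Te_1$. For large $T$, each of the first $V-1$ tokens has probability greater than $(1-\varepsilon')/(V-1)$. Let $\nu$ be uniform on a closed ball around this model on which the strict inequality persists. This is the first prior.

For the second, draw $(H,W)\sim\nu$ and append columns $\eta a$ to $H$ and $\eta b$ to $W$, where $(a,b)$ is uniform on the unit ball of $\mathbb R^{D+V}$. For small $\eta$ the same flatness holds.

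Replace each sampled token by a uniform element of $[V-1]$, independent of the model, while still returning its true log-probability. This changes the success probability by at most $B\varepsilon'=\varepsilon/2$.

*Step 2: Light patterns reveal almost nothing.* Call $\Omega\subseteq[D]\times[V-1]$ *light* if each token occurs in it at most $d$ times. We claim that the derivative of $(H,W)\mapsto Y_\Omega$ is then onto almost everywhere. The map is analytic, so it suffices to find one point where the derivative is onto.

Take $W=0$, and take $H$ such that any $d$ or fewer of its rows are independent. The derivative of $Y$ in a direction $\dot W$ is $H\dot W^\top\Pi$. For $i<V$, choose $\dot w_i$ to give any prescribed values of $\langle h_q,\dot w_i\rangle$ on $\Omega$. Then put $\dot w_V=-\sum_{i<V}\dot w_i$, so that $\Pi$ has no effect. This proves the claim.

Apply Lemma 3 for each fixed $(a,b)$, and average by dominated convergence. The laws of $Y_\Omega$ under the two priors approach each other in total variation as $\eta\to0$. Fix $\eta$ so that their distance is at most $\varepsilon/D^B$ for every light $\Omega$.

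*Step 3: Adaptivity.* The tokens $i_1,\dots,i_B$ are independent and uniform, whatever prompts are chosen. By (T1), some token occurs more than $d$ times with probability at most $\delta$.

Fix the attack's random seed and a token sequence in which no token occurs more than $d$ times. For each of the $D^B$ prompt sequences $(q_s)$, consider the event that the attack asks exactly these prompts and answers $d$. This event is determined by $Y_\Omega$ for the light pattern $\Omega=\{(q_s,i_s)\}$. Summing over prompt sequences, the probabilities of answering $d$ under the two priors differ by at most $\varepsilon$.

The success probability is therefore at most $\frac12+\frac{\delta+\varepsilon}2+\frac\varepsilon2$. ∎

### A.5 The Lower Bound on Samples per Prompt

We first show that a weak rank-one signal cannot be detected in sparsely observed noise. The proof uses the second moment method for spiked models (see Perry et al., 2018).

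**Lemma 4 (Undetectable spike).** *Form $\Omega$ by including each entry of $[D]\times[V]$ independently with probability $\pi$, and then emptying every column that has more than $k_0$ entries. Independently, let $a\in\{\pm1\}^D$ be uniform, and let $b\in\mathbb R^V$ and $\xi\in\mathbb R^{D\times V}$ be standard Gaussian. If $\beta^2k_0\le1/2$ and $\beta^4D\le1$, then*
$$d_{\rm TV}\Big(\big(\Omega,(\xi+\beta ab^\top)_\Omega\big),\ \big(\Omega,\sqrt{1+\beta^2}\,\xi_\Omega\big)\Big)\le C\beta^2\pi\sqrt{DV}.$$

*Proof.* Divide both arrays by $\sqrt{1+\beta^2}$. Put $\theta=\beta^2/(1+\beta^2)$ and $u=\theta^2$. Given $a$ and $\Omega$, the columns of the first array are independent centered Gaussians. A column observed on the rows $J$ has covariance $I+\theta(a_Ja_J^\top-I)$, and this perturbation of $I$ has norm at most $1/2$.

Let $a'$ be an independent copy of $a$. Gaussian integration shows that the chi-square divergence between the two laws satisfies
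$$1+\chi^2=\mathbb E_{a,a'}\big[(\mathbb E_Jg)^V\big],\qquad g=\det\big(I-u(a_Ja_J^\top-I)(a'_Ja_J'^\top-I)\big)^{-1/2}.$$

Let $k=|J|$. If $k\le1$ then $g=1$. Otherwise $uk^2\le1/4$, and we put $\tau=\langle a_J,a'_J\rangle^2-k$. On a plane containing $a_J$ and $a'_J$, the product $(a_Ja_J^\top-I)(a'_Ja_J'^\top-I)$ has trace $\tau-k+2$ and determinant $(k-1)^2$. On the orthogonal complement it is the identity. Hence
$$g^{-2}=(1-u)^{k-2}(v-u\tau),\qquad v=1+u(k-2)+u^2(k-1)^2\ge1.$$
Bernoulli's inequality gives $(1-u)^{k-2}v\ge1-u^2k^2$. Also $|u\tau/v|\le1/4$, and $(1-x)^{-1/2}\le1+x/2+x^2$ for $|x|\le1/4$. Therefore
$$g\le(1+u^2k^2)\Big(1+\frac{u\tau}{2v}+u^2\tau^2\Big).$$

Let $R=\langle a,a'\rangle$. Given $k$, the set $J$ is uniform, so
$$\mathbb E[\tau\mid k]=\frac{k(k-1)}{D(D-1)}(R^2-D)\le\frac{k^2R^2}{D^2}.$$
The fourth moment of $\langle a_J,a_J'\rangle$ is at most its value under sampling with replacement (Hoeffding, 1963, Theorem 4). That value is $O(k^2+k^4R^4/D^4)$. Since $|R|\le D$, we get $\mathbb E[\tau^2\mid k]\le C(k^2+k^4R^2/D^2)$. For $k\ge2$ these bounds give
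$$\mathbb E[g\mid k]\le1+Cuk^2(R^2/D^2+u).$$

Now $\mathbb E[k^2\mathbf 1_{k\ge2}]\le2\,\mathbb E[k(k-1)]\le2\pi^2D^2$, and $uD\le1$. So $\mathbb E_Jg\le1+Cu\pi^2(R^2+D)$. Put $\lambda=\beta^4\pi^2DV$. When $\lambda$ is below a small absolute constant,
$$1+\chi^2\le\mathbb E\,e^{C\lambda(R^2/D+1)}\le e^{C\lambda}(1-2C\lambda)^{-1/2}=1+O(\lambda),$$
because $R$ is a sum of $D$ independent signs. The claim follows from $d_{\rm TV}\le\sqrt{\chi^2}$. For larger $\lambda$ it is trivial. ∎

**Proof of Theorem 4.** We call a quantity *negligible* if it can be made smaller than any prescribed constant by choosing $c$ small, then $C$ large, and then the parameter $\eta$ below small. The constants $c_1,C_1,C_2$ are absolute and do not depend on these choices.

*Step 1: The priors.* Let $G\in\{\pm1\}^{D\times(d-1)}$ and $a_1,a_2\in\{\pm1\}^D$ be uniform and independent. Put $\omega^2=C_1/(\kappa^2d)$, which is at most $1/d$ for large $C$, and
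$$H_0=\big[\,G/\sqrt d,\ \sqrt2\,\omega a_1\,\big],\qquad H_1=\big[\,G/\sqrt d,\ \omega a_1,\ \omega a_2\,\big].$$
Under hypothesis $j\in\{0,1\}$, let $W\in\mathbb R^{V\times(d+j)}$ and $G'\in\mathbb R^{D\times(d+j)}$ be independent standard Gaussian matrices, and set $H=\eta(H_j+\eta G')$. Both priors are absolutely continuous, so the models are almost surely generic. The matrix $A/\eta$ extends analytically in $(\eta,W)$ to $\eta=0$, where it equals
$$X=H_jW^\top\Pi.$$

Each row of $H_jW^\top$ consists of independent Gaussians of variance at most 3. Apply Chebyshev's inequality to each row's average fourth power, the Gaussian tail bound to each entry, and a union bound using $D\le V$. Centering at most doubles the $\ell_4$ and $\ell_\infty$ norms of a row. So for some $C_2$, with probability at least $0.99$,
$$\frac1V\sum_iX_{qi}^4\le(C_2/2)^4\quad\text{and}\quad\max_i|X_{qi}|\le(C_2/2)\sqrt\Lambda\qquad\text{for all }q.$$
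By (T3), except with negligible probability,
$$\sigma_{d+j}(X)\ge\sigma_{d+j}(H_j)\,\sigma_{d+j}(\Pi W)\ge c_0^2\,\omega\sqrt{D(V-1)}.$$
Set $\alpha=C_2\eta$, $\ \sigma=\frac12c_0^2\omega\eta\sqrt{DV}$ and $C_1=4C_2^2/c_0^4$. Then (1) holds. For small $\eta$, the model is $(\frac1{2V},\alpha,\sigma)$-regular with probability at least $0.98$ under either hypothesis.

*Step 2: Reduction to a random pattern.* We may take $N$ to be the largest integer allowed, so $N\ge cd-1$. For small $\eta$, replacing the sampled tokens by uniform ones has negligible effect.

Give the attacker a Poisson$(2N)$ number of samples from every prompt. By (T1) and $d\ge C\Lambda$, all these numbers lie in $[N,3N]$ except with negligible probability. In that case any attack with $N$ calls per prompt can be run on these samples.

The observed set $\Omega$ is independent of the model, and contains each entry independently with probability $\pi\le2N/V$. The samples can be simulated from $(\Omega,A_\Omega)$. So it suffices to show that the two laws of this pair are at negligible distance.

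Each column of $\Omega$ has expected size at most $2cd$. By (T1), (T3) and $d\ge C\Lambda$, the pair $(G,\Omega)$ has the following properties except with negligible probability.

- Each row of $\Omega$ has at most $3N$ entries, and each column has at most $d/2$.
- $\|G\|\le C_0\sqrt D$.
- $\|G^\top x\|\ge c_0\sqrt{d-1}\,\|x\|$ whenever $x\in\mathbb R^D$ is supported on the observed rows of a single column.

Call such a pair *good*.

*Step 3: The first $d-1$ coordinates act as white noise.* Fix a good pair. Let $W_0$ consist of the first $d-1$ columns of $W$, and put $U=GW_0^\top\Pi/\sqrt d$. Any matrix $T$ supported on $\Omega$ has $\|T\mathbf 1\|^2\le3N\|T\|_F^2$. Hence
$$\operatorname{Var}\langle T,U\rangle=\frac1d\Big(\|G^\top T\|_F^2-\frac{\|G^\top T\mathbf 1\|^2}V\Big)\ge\Big(\frac{c_0^2}2-\frac{3C_0^2DN}{dV}\Big)\|T\|_F^2\ge c_1^2\|T\|_F^2,$$
where $c_1=c_0/2$ and we used $DN\le c\,dV$.

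So $U_\Omega$ has the law of $c_1\xi_\Omega+\zeta$. Here $\xi$ is standard Gaussian, and $\zeta$ is an independent Gaussian vector whose law depends only on $(G,\Omega)$.

The same inequality shows that the linear map $W\mapsto X_\Omega$ is onto. Apply Lemma 3 for fixed $H_j,G',\Omega$, and average by dominated convergence. We may thus replace $A_\Omega/\eta$ by $X_\Omega$ at negligible cost.

*Step 4: The remaining coordinates are undetectable.* Let $b_1$, and under hypothesis 1 also $b_2$, be the remaining columns of $W$. Then $X=U+P_j\Pi$, where
$$P_0=\sqrt2\,\omega a_1b_1^\top,\qquad P_1=\omega a_1b_1^\top+\omega a_2b_2^\top.$$
The average of the entries of each $b_l$ has variance $1/V$. So replacing $P_j\Pi$ by $P_j$ shifts the observations by a vector of expected norm at most
$$2\omega\sqrt{|\Omega|/V}\le2\omega\sqrt d=O(1/\kappa).$$
A shift of norm $s$ moves the law of $c_1\xi_\Omega$ by at most $s/c_1$ in total variation. This replacement therefore has negligible cost.

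Adding $\zeta$ is the same random operation under both hypotheses. So it remains to compare the laws of $(\Omega,(c_1\xi+P_j)_\Omega)$ for $j=0,1$. On good pairs no column has more than $k_0=d/2$ entries, so we may empty larger columns as in Lemma 4.

Apply that lemma once for $P_0$, and twice for $P_1$, removing one summand at a time. In each application
$$\beta^2\le2\omega^2/c_1^2=O\big(1/(\kappa^2d)\big).$$
Its hypotheses hold because $\kappa\ge C$ and $D\le d^2$. Both laws are therefore within
$$O\big(\beta^2\pi\sqrt{DV}\big)=O\Big(\frac{N\sqrt{D/V}}{\kappa^2d}\Big)=O(c)$$
of the same law, that of $\big(\Omega,\sqrt{c_1^2+2\omega^2}\,\xi_\Omega\big)$.

*Step 5: Conclusion.* Choose the constants so that the negligible terms in Steps 2–4 sum to at most $0.1$. Under the equal mixture of the two priors, every attack then errs with probability at least $0.45$. The models that are not both generic and regular have mass at most $0.02$. So the attack errs with probability at least $0.43$ on some generic regular model. ∎

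**Proof of Corollary 2.** The assumptions imply $D\le\min\{d^2,V\}$ and $d\ge2\Lambda^4$. So for large $V$ and $\kappa$, Theorem 4 gives the lower bound.

Corollary 1(a) with $t=1/(2V)$ gives $N^\star=O(dV/D)$. The upper bounds on $D$ make the first term of (4) the largest, so $\pi V=\Theta(\kappa^2d\sqrt{V/D})$. If $\pi\le1/2$, Theorem 2 gives $N^\star=O(\kappa^2d\sqrt{V/D})$. If $\pi>1/2$, then $\kappa^2d\sqrt{V/D}=\Omega(V)$, and the bound $O(dV/D)$ already suffices. ∎
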